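# Gradient Truncation as a Jacobian Regularizer for Sequential Physics-Constrained Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive reservoir surrogates are trained on a rollout loss plus $\lambda$ times a finite-volume residual penalty, with the gradient cut every $K$ steps. We ask which exact minimizers of this loss remain stable under the truncated training dynamics. Under full backpropagation all of them do, whatever their state Jacobian. We show that truncation constrains the Jacobian, and we determine how. The analysis is linearized at an overparameterized interpolant, which we call *robustly stable* if no preconditioner destabilizes it. No contractivity is assumed.

**(1) A selection principle.** We characterize robust stability exactly. It forces the surrogate's response to a perturbation at a cut to lie in an explicit ball around the response of a linear-quadratic regulator built from the residual.

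**(2) Uniform-in-time sensitivity.** That response is bounded independently of the horizon. This holds for every $K$ if the simulator is nonexpansive, and for every simulator if $K$ is large.

**(3) Sharp Jacobian rates.** Along neutral directions, the learned Jacobian at a cut approaches the true one at the rate $\lambda^{-1/4}+K^{-1/2}$. Along expanding directions, for $K\gtrsim\log\lambda$, it approaches a weighted *inverse adjoint* of the true one at the rate $\lambda^{-1/2}$. Along contracting directions it need not converge.

**(4) The exact stable spectrum.** For a Fourier mode with true multiplier $J$, the robustly stable learned multipliers fill an explicit disc as $K\to\infty$. If $|J|\ge1$, this disc shrinks to $1/\bar J$ as $\lambda\to\infty$.

Bounded overshoot of the Gauss–Newton flow, a weaker hypothesis, already gives the rates in (3), and gives (2) with quadratic growth in time.

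## 1 Introduction

### 1.1 Motivation

Etienam et al. [1] train a physics-informed neural operator (PINO) for the Norne black-oil reservoir; see also [2]. Their method combines a closed-loop rollout, a penalty on the implicit finite-volume residual, and $K$-step truncated backpropagation through time (TBPTT). They argue that the penalty brings the learned Jacobian within $O(\lambda^{-1/2})$ of the true one [1, Theorems 6.5 and 6.6], that rollouts are therefore stable, and that truncation is therefore harmless.

On a finite training set the first step of this argument fails. A surrogate that reproduces the training trajectories has zero residual whatever its Jacobian (Proposition 2.4). Yet the Jacobian matters for rollout accuracy [3, 4], and unrolled training with detached gradients is observed to improve rollouts [5, 6]. This suggests reversing the argument:

> Among the exact minimizers of the PINO loss, which are stable under truncated training? Can the truncation itself regularize the Jacobian?

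### 1.2 The selection problem and its mathematical challenges

Existing TBPTT theory derives properties of training from stability of the model. Miller and Hardt [7], Aicher, Foti and Fox [8], Massé and Ollivier [9], and most recently Schiller and Müller [10] all assume that Jacobian products or backpropagated gradients decay. Tallec and Ollivier [11] show that truncation can cause divergence. We need the converse implication, from training to the model.

Janvier and Meunier [4] find Jacobian terms by expanding the unrolled loss, but the value of a loss cannot distinguish between its exact minimizers. Selection of minimizers by linear stability is due to Wu, Ma and E [12], and Ma and Ying [13] use it to bound input gradients. Those bounds come from a finite step size and disappear for gradient flow. Ours hold for the flow.

The closest precedent is in adaptive filtering. For $K=1$, $\lambda=0$ and a linear time-invariant model, TBPTT is pseudolinear regression. Its convergence is governed by a positive-real condition [14, 15], and such filters are known to self-stabilize [16]. In that case the uniform bound of Theorem 4.1 is essentially Carathéodory's coefficient inequality. We treat arbitrary windows, time-varying Jacobians, hypotheses weaker than positive realness, and a residual whose Jacobian differs from the model's. The interaction of the window with the residual produces the results of Sections 5 and 6.

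### 1.3 Overview of contributions

(i) **Selection principle** (Section 3). We derive one inequality from several notions of training stability, and give an exact criterion for the strongest.

(ii) **Rollout bounds** (Section 4). We deduce horizon-independent sensitivity bounds.

(iii) **Jacobian rates** (Section 5). We prove matching upper and lower bounds for time-varying systems.

(iv) **Stable spectrum** (Section 6). We compute the set of stable multipliers in closed form.

Section 7 discusses the scope of the hypotheses.

## 2 Mathematical Preliminaries

### 2.1 The residual, the surrogate and the truncated gradient

States lie in $\mathbb R^d$, with the saturation constraint eliminated. We fix an inner product, such as the pore-volume product, with norm $|\cdot|$ and adjoint $^*$. Let $x_0,\dots,x_T$ be a simulator trajectory. Finitely many trajectories are handled by stacking them.

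Let $T=WK$ with $W\ge2$. *Window* $r$ consists of the steps $(r-1)K<n\le rK$. The times $rK$ with $1\le r<W$ are the *cuts*.

**Assumption 2.1 (Regular residual).** The residual $R_n(x^+,x^-)\in\mathbb R^d$ is $C^2$ near $(x_n,x_{n-1})$ and vanishes there. At that point put
$$B_n=\partial R_n/\partial x^+,\qquad J_n=-B_n^{-1}\,\partial R_n/\partial x^- .$$
There are $\alpha,\beta,L>0$ with $\alpha|v|\le|B_nv|\le\beta|v|$ for all $v$, and $\|J_n\|\le L$.

Thus $J_n$ is the Jacobian of the true timestep. For a physics weight $\lambda>0$ we write $\ell=\beta\sqrt\lambda$.

**Definition 2.2 (PINO loss and TBPTT).** Let $\mathcal G_{\theta,n}(x)$ be $C^2$ in $(\theta,x)$, with $\theta\in\mathbb R^P$. The index $n$ carries the controls and the time input. Set $\hat x_0=x_0$, $\hat x_n=\mathcal G_{\theta,n}(\hat x_{n-1})$ and
$$\mathcal L(\theta)=\tfrac12\sum_{n=1}^T\Big(|\hat x_n-x_n|^2+\lambda|R_n(\hat x_n,\hat x_{n-1})|^2\Big).$$
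The truncated gradient $g(\theta)$ is obtained by differentiating the terms of each window $r$ with its incoming state $\hat x_{(r-1)K}$ held fixed, and summing over $r$.

This is the closed-loop objective and detach rule of [1]. The relative loss used there is covered by rescaling the state at each time.

**Definition 2.3 (Interpolant).** Suppose $\mathcal G_{\theta^*,n}(x_{n-1})=x_n$ for all $n$. Let $A_n$ and $\Psi_n$ be the derivatives of $\mathcal G_{\theta,n}(x)$ in $x$ and $\theta$ at $(\theta^*,x_{n-1})$. We call $\theta^*$ an *interpolant* if, in addition, $\vartheta\mapsto(\Psi_n\vartheta)_{n=1}^T$ is onto.

Surjectivity is the usual overparameterization condition that the tangent kernel on the data is nonsingular. We write $\Phi^A_{n,m}=A_n\cdots A_{m+1}$, with $\Phi^A_{m,m}=I$, and define $\Phi^J_{n,m}$ likewise.

**Proposition 2.4 (The loss does not constrain the Jacobian).** Every sequence of matrices $(A_n)$ is the Jacobian sequence of an interpolant in some smooth class. That interpolant minimizes $\mathcal L$ for every $\lambda$.

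*Proof.* Take $\mathcal G_{\theta,n}(x)=x_n+A_n(x-x_{n-1})+\theta_n$ and $\theta^*=0$. Then $\mathcal L(\theta^*)=0$. ∎

### 2.2 The window energy and its regulator

Inside a window we index time locally, so a *path* is $y=(y_0,\dots,y_K)$.

**Definition 2.5 (Energy, arrival cost and regulator).** On window $r$ define
$$E_r(y,y')=\sum_{j=1}^K\Big(\langle y_j,y_j'\rangle+\lambda\big\langle B_j(y_j-J_jy_{j-1}),\,B_j(y'_j-J_jy'_{j-1})\big\rangle\Big),$$
and $E_r(y)=E_r(y,y)$. This is an inner product on $Z_r=\{y:y_0=0\}$. Let $Z=\bigoplus_rZ_r$, with inner product $E$ and norm $\|\cdot\|_E$.

- The *arrival cost* is the quadratic form $V_r(v)=\min\{E_r(y):y_0=0,\ y_K=v\}$.
- The *surrogate path* $h^r(u)$ solves $h_0=u$, $h_j=A_jh_{j-1}$. Its endpoint is $G_ru$.
- The *regulator path* $\bar h^r(u)$ minimizes $E_r$ among paths with $y_0=u$. Its endpoint is $\bar G_ru$.
- The *defect* is $D_ru=h^r(u)-\bar h^r(u)\in Z_r$.

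The regulator steers a perturbed state back towards the data while paying for violations of the physics. It does not depend on the surrogate.

**Lemma 2.6 (Regulator estimates).**

(a) $E_r(z,\bar h^r(u))=0$ for all $z\in Z_r$. There are matrices $\bar A_j$, independent of $u$, with $\bar h_j=\bar A_j\bar h_{j-1}$.

(b) $|v|^2\le V_r(v)\le(1+\ell^2)|v|^2$, and $|\bar h_j|\le\ell L|u|$ for $j\ge1$.

(c) With $q=\ell/(1+\sqrt{1+\ell^2})$,
$$\|\bar G_r\|\le\kappa:=\min\Big\{\ell Lq^{K-1},\ \frac{\ell L^K}{\sqrt{1+\ell^2}}\Big\}.\tag{1}$$
In particular $\kappa<1$ if $L\le1$, or if $K>1+\sqrt{1+\ell^2}\,\log^+(\ell L)$.

The two arguments for (c) follow, respectively, the energy method for Saint-Venant's principle [17] and the tail comparisons of model predictive control [18].

*Proof.* *Part (a).* The first claim is the optimality condition. Each tail of $\bar h$ minimizes the tail energy given its starting value, and this minimizer is unique and linear in that value.

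*Part (b).* The lower bound is immediate. For the upper bounds, compare with the paths $(0,\dots,0,v)$ and $(u,0,\dots,0)$. The latter gives $E_r(\bar h)\le\ell^2L^2|u|^2$.

*Part (c).* Put $a_j=|\bar h_j|$, $b_j=\sqrt\lambda\,|B_j(\bar h_j-J_j\bar h_{j-1})|$ and $e_j=\sum_{i>j}(a_i^2+b_i^2)$. For $1\le j\le K$, testing (a) with $z_i=\bar h_i\mathbf 1_{i\ge j}$ gives
$$e_j\le\ell a_jb_j-a_j^2\le\tfrac12\big(\sqrt{1+\ell^2}-1\big)(a_j^2+b_j^2).\tag{2}$$
Since $a_j^2+b_j^2=e_{j-1}-e_j$, this yields $e_j\le q^2e_{j-1}$. Hence $a_K^2\le e_{K-1}\le q^{2K-2}\ell^2L^2|u|^2$, which is the first bound.

Next let $\sigma_k=\sum_{i=1}^kL^{2i}$. Comparing a tail with the continuation of zero residual gives $e_j\le\sigma_{K-j}a_j^2$. For $1\le j<K$, therefore,
$$e_{j-1}\ge e_j\big(1+\sigma_{K-j}^{-1}\big)=e_j\,\frac{\sigma_{K-j+1}}{L^2\sigma_{K-j}}.$$
Iterating, and using $e_0\le\sigma_K|u|^2$, we get $e_{K-1}\le L^{2K}|u|^2$. At $j=K$, (2) gives $a_K\le\ell b_K$, so $e_{K-1}\ge(1+\ell^{-2})a_K^2$. This proves the second bound.

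The last claim uses $\log(1/q)=\operatorname{arsinh}(1/\ell)\ge(1+\ell^2)^{-1/2}$. ∎

## 3 Training Stability: A Selection Principle

### 3.1 The linearized training dynamics

Define $U:\mathbb R^P\to Z$ by $U\vartheta=(z^r)_r$, where on each window $z_0=0$ and $z_j=A_jz_{j-1}+\Psi_j\vartheta$. At an interpolant, $U$ is onto.

**Lemma 3.1 (Linearization).** At an interpolant, $g(\theta^*)=0$ and
$$H:=Dg(\theta^*)=U^*(I+N)U.$$
Here $N:Z\to Z$ is strictly block lower triangular, with blocks
$$N_{r+k,r}\,z^r=D_{r+k}\,\Phi^A_{(r+k-1)K,\,rK}\,z^r_K,\qquad k\ge1.\tag{3}$$

*Proof.* Let $z=U\vartheta$, and let $\delta_n$ be the derivative of $\hat x_n$ in the direction $\vartheta$. On window $r$ we have $\delta=z^r+h^r(u_{r-1})$, where
$$u_0=0,\qquad u_r=G_ru_{r-1}+z^r_K.\tag{4}$$
Each term of $\langle\vartheta',g\rangle$ pairs an error, $\hat x_n-x_n$ or $R_n$, with its truncated derivative in the direction $\vartheta'$. The errors vanish at $\theta^*$, so only they need to be differentiated.

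Their full derivatives are $\delta_j$ and $B_j(\delta_j-J_j\delta_{j-1})$. Their truncated derivatives are the same expressions in $z'=U\vartheta'$. By Lemma 2.6(a),
$$\langle\vartheta',H\vartheta\rangle=\sum_rE_r\big(z'^r,z^r+h^r(u_{r-1})\big)=\sum_rE_r\big(z'^r,z^r+D_ru_{r-1}\big).$$
Solving (4) gives (3). ∎

A *preconditioner* is a symmetric positive definite matrix $S$. It *destabilizes* $\theta^*$ if $SH$ has an eigenvalue with negative real part. In that case $\theta^*$ is an unstable equilibrium of $\dot\theta=-Sg(\theta)$.

In the variable $z=U\vartheta$, the linearized flow is
$$\dot z=-\Theta(I+N)z,\qquad\Theta=USU^*.$$
The operators $SH$ and $\Theta(I+N)$ have the same nonzero eigenvalues. Since $U$ is onto, every positive definite $\Theta$ occurs. The choice $\Theta=I$ is Gauss–Newton preconditioning, which inverts $U^*U$ on its range.

**Definition 3.2 (Stability of training).** An interpolant is *robustly stable* if the Euclidean norm of every solution of $\dot\vartheta=-H\vartheta$ is nonincreasing. For $M\ge1$, it is *$M$-stable* if at least one of the following holds.

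- *Bounded overshoot:* the Gauss–Newton flow satisfies $\sup_{t\ge0}\|e^{-t(I+N)}\|_E\le M$.
- *Stability margin:* no preconditioner with $\|\Theta^{-1}-I\|_E<1/M$ destabilizes it.

Without truncation there is a single window and $N=0$, so every interpolant has all these properties with $M=1$. With truncation, some quantitative hypothesis is needed to draw any conclusion, because the eigenvalues of $I+N$ always equal $1$.

### 3.2 The cut inequality

**Theorem 3.3 (Selection principle).** Let $\theta^*$ be an interpolant and put $Q(z)=E(z,(I+N)z)$.

(a) The following are equivalent: $\theta^*$ is robustly stable; $Q\ge0$; no preconditioner destabilizes $\theta^*$.

(b) Put $\Gamma_k=2$ if $\theta^*$ is robustly stable, and $\Gamma_k=2M(k+1)^2$ if it is $M$-stable. Then $\|N_{r+k,r}\|_E\le\Gamma_k$ for $1\le r<r+k\le W$. Equivalently,
$$\big\|D_{r+k}\,\Phi^A_{(r+k-1)K,\,rK}\,v\big\|_E^2\le\Gamma_k^2\,V_r(v)\qquad\text{for all }v.\tag{5}$$

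In words, a perturbation that is cheap to create before a cut must be treated after the cut almost as the regulator would treat it. The linear algebra in (a) goes back to Ostrowski and Schneider [19]. Step 1 below is a stability-radius argument in the style of [20].

*Proof.* *Step 1: A resolvent bound.* We show that $M$-stability implies
$$\|s(s+I+N)^{-1}\|_E\le M\qquad\text{for all }s>0.\tag{6}$$
Under bounded overshoot, this follows from $s(s+I+N)^{-1}=\int_0^\infty se^{-st}e^{-t(I+N)}\,dt$.

Now suppose (6) fails. Then there are $s>0$ and $y\ne0$ such that $w=(s+I+N)y/s$ satisfies $\|w\|_E<\|y\|_E/M$. A scaled reflection gives a self-adjoint $X$ with $Xy=-w$ and $\|X\|_E<1/M$. The operator $\Theta=(I+X)^{-1}$ is positive definite, and
$$(s\Theta^{-1}+I+N)y=sw+sXy=0.$$
So $-s$ is an eigenvalue of $\Theta(I+N)$, and the margin condition fails.

*Step 2: Part (a).* Robust stability means $\langle\vartheta,H\vartheta\rangle\ge0$ for all $\vartheta$. Since $U$ is onto, this is $Q\ge0$. In that case $\langle\vartheta,S^{-1}\vartheta\rangle$ is nonincreasing along $\dot\vartheta=-SH\vartheta$, so $S$ does not destabilize.

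Conversely, if no $S$ destabilizes, then (6) holds with $M=1$. Squaring gives $2sQ(z)+\|(I+N)z\|_E^2\ge0$, and letting $s\to\infty$ gives $Q\ge0$.

*Step 3: The robust case of (b).* Take $z$ supported on windows $r$ and $r+k$, with $z^{r+k}=-\frac12N_{r+k,r}z^r$. Then
$$0\le Q(z)=\|z^r\|_E^2-\tfrac14\|N_{r+k,r}z^r\|_E^2.$$

*Step 4: The $M$-stable case.* For unit vectors $y\in Z_r$ and $y'\in Z_{r+k}$, let
$$f(t)=(1-t)\,E\big(y',(I+tN)^{-1}y\big).$$
By triangularity, $f$ is a polynomial of degree at most $k+1$, and $f'(0)=-E(y',Ny)$. Substituting $t=1/(s+1)$ in (6) gives $|f|\le M$ on $[0,1]$.

Markov's inequality [21] states that a real polynomial of degree at most $n$ satisfies $\max_{[0,1]}|f'|\le2n^2\max_{[0,1]}|f|$. Hence $\|N_{r+k,r}\|_E\le2M(k+1)^2$.

Finally, (3) depends on $z^r$ only through its endpoint. Minimizing $\|z^r\|_E$ for a given endpoint shows that the norm bound is equivalent to (5). ∎

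A random preconditioner detects the same obstruction, at a polynomial cost.

**Proposition 3.4 (Random preconditioners).** Let $0<\varepsilon\le1$ and $\Theta=I+X$, with $X$ uniformly distributed over the self-adjoint operators on $Z$ of norm less than $\varepsilon$. If $\Theta$ destabilizes $\theta^*$ with probability at most $1/4$, then (5) holds with $\Gamma_k=4(Td)^3/\varepsilon$.

*Proof.* Let $m=\dim Z=Td$. We may assume $N\ne0$. If $\Theta$ does not destabilize, then $\operatorname{tr}\Theta(I+N)\ge0$. Since $\operatorname{tr}N=0$, this forces $\xi:=\operatorname{tr}(XN)\ge-2m$.

The variable $\xi$ is symmetric. Its supremum $\tau$ is at least $\varepsilon\|N_{r+k,r}\|_E$, as one sees from $X=\varepsilon(y\otimes y'+y'\otimes y)$ with $y,y'$ as in Step 4.

Brunn's theorem [22] states that a linear functional of a uniform point in an $n$-dimensional convex body has a density $\varphi$ with $\varphi^{1/(n-1)}$ concave on its support. Here $n\le m^2$. Thus $\varphi(t)\ge\varphi(0)(1-|t|/\tau)^{n-1}$ for $|t|<\tau$, and integrating gives $\sup\varphi=\varphi(0)\le m^2/(2\tau)$. Therefore
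$$\tfrac34\le\mathbb P(\xi\ge-2m)\le\tfrac12+m^3/\tau,$$
so $\tau\le4m^3$. ∎

### 3.3 An exact criterion

Write $V_r(\cdot,\cdot)$ for the symmetric bilinear form of $V_r$, and put $\omega_r(u)=\|D_ru\|_E^2-V_r\big((G_r-\bar G_r)u\big)$.

**Theorem 3.5 (Characterization of robust stability).**

(a) An interpolant is robustly stable if and only if, for $u_0=0$ and all $u_1,\dots,u_W\in\mathbb R^d$,
$$\sum_{r=1}^W\Big[V_r\big(u_r-G_ru_{r-1},\,u_r-\bar G_ru_{r-1}\big)-\tfrac14\omega_r(u_{r-1})\Big]\ge0.\tag{7}$$

(b) Suppose $A_n=\bar A_n$ for all $n>2K$, which is vacuous if $W=2$. Then robust stability is equivalent to $\|D_2v\|_E^2\le4V_1(v)$ for all $v$.

In particular, for every simulator the choice $A_n=\bar A_n$ is robustly stable.

*Proof.* *Part (a).* Let $y_r(w)$ be the minimizing path for $V_r(w)$. It is linear in $w$ and orthogonal to the *bridges*, the paths that vanish at both ends. With $u_r$ as in (4), decompose
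$$z^r=y_r(u_r-G_ru_{r-1})+\zeta^r,\qquad D_ru=y_r\big((G_r-\bar G_r)u\big)+\tilde\zeta^r(u),$$
where $\zeta^r$ and $\tilde\zeta^r(u)$ are bridges. Then $\|\tilde\zeta^r(u)\|_E^2=\omega_r(u)$, and
$$Q(z)=\sum_r\Big[V_r\big(u_r-G_ru_{r-1},u_r-\bar G_ru_{r-1}\big)+E_r\big(\zeta^r,\zeta^r+\tilde\zeta^r(u_{r-1})\big)\Big].$$
The $u_r$ and $\zeta^r$ are free coordinates on $Z$. Minimizing at $\zeta^r=-\frac12\tilde\zeta^r(u_{r-1})$ gives (7).

*Part (b).* Here $D_r=0$ for $r\ge3$, so every block of $N$ other than $N_{2,1}$ vanishes. Then $Q\ge0$ exactly when $\|N_{2,1}\|_E\le2$. ∎

## 4 Rollout Sensitivity: Uniform-in-Time Bounds

In Theorems 4.1, 5.1 and 5.3, $\theta^*$ is any interpolant that satisfies (5) with nondecreasing constants $\Gamma_k\ge1$. Theorem 3.3 and Proposition 3.4 supply such constants.

**Theorem 4.1 (Stable training gives stable rollouts).** For every cut $rK$ and every $n$ in window $r+k$, $k\ge1$,
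$$\|\Phi^A_{n,rK}\|\le\Gamma_k\sqrt{1+\ell^2}\,\Big(1+\ell L\sum_{j=0}^{k-1}\kappa^j\Big).$$
In particular, if $\theta^*$ is robustly stable and $\kappa<1$, then
$$\|\Phi^A_{n,rK}\|\le C_0:=2\sqrt{1+\ell^2}\,\Big(1+\frac{\ell L}{1-\kappa}\Big).$$

The constant $C_0$ depends only on $\ell$, $L$ and $K$. By Lemma 2.6(c), the condition $\kappa<1$ holds for long windows even when the simulator is chaotic.

*Proof.* Fix $v$. Put $v_j=\Phi^A_{(r+j)K,rK}v$ and $c=\Gamma_k\sqrt{1+\ell^2}\,|v|$. By (5) and Lemma 2.6(b), every entry of the path $D_{r+j}v_{j-1}$ has norm at most $c$, for $1\le j\le k$.

Taking endpoints and using (1) gives $|v_j|\le\kappa|v_{j-1}|+c$. Since $|v_0|\le c$, we obtain $|v_{k-1}|\le c\sum_{j<k}\kappa^j$. On window $r+k$ the surrogate path is $\bar h^{r+k}(v_{k-1})+D_{r+k}v_{k-1}$. Its entries at the steps of that window have norm at most $\ell L|v_{k-1}|+c$. ∎

**Corollary 4.2 (Linear accumulation of errors).** Let $\theta^*$ be robustly stable, $\kappa<1$, and $\|A_n\|\le\Lambda$ with $\Lambda\ge1$. If $\delta_0=0$ and $|\delta_n-A_n\delta_{n-1}|\le\varepsilon$ for all $n$, then
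$$|\delta_n|\le C_0\Lambda^{K-1}n\varepsilon .$$

*Proof.* An error injected at a time $m\ge1$ reaches the end of its window within $K-1$ steps. Hence $\|\Phi^A_{n,m}\|\le C_0\Lambda^{K-1}$. Sum over $m$. ∎

For the linearized error, this replaces the exponential bound $\varepsilon(\Lambda^n-1)/(\Lambda-1)$ of [1].

**Remark 4.3 (Sharpness).** Take $K=d=1$, $B_n=1$ and $J_n=J$. Then $\omega_r=0$ and $\bar G_r=\bar G:=\lambda J/(1+\lambda)$. If $0\le J\le1$ and $A_n=1$, the sum (7) equals
$$(1+\lambda)\sum_r\Big[\bar G(u_r-u_{r-1})^2+(1-\bar G)\,u_r(u_r-u_{r-1})\Big].$$
This is nonnegative because $2u_r(u_r-u_{r-1})\ge u_r^2-u_{r-1}^2$. So $\delta_n=n\varepsilon$ occurs at a robustly stable interpolant.

If instead $J>1+1/\lambda$, then $A_n=\bar G>1$ is robustly stable. Some condition such as $\kappa<1$ is therefore necessary.

## 5 Jacobian Regularization: Sharp Rates

Fix a cut and relabel it as time $0$. Let $V$ be the arrival cost of the window before it, and let $E$, $h$, $\bar h$ refer to the window after it. For paths starting at $v$, (5) reads
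$$\|h-\bar h\|_E^2\le\Gamma_1^2V(v).\tag{8}$$
The left side is at least $\lambda\alpha^2|(A_1-\bar A_1)v|^2$. The Jacobian is therefore pinned along directions with $V(v)\ll\lambda|v|^2$.

### 5.1 Neutral directions

**Theorem 5.1 (The true Jacobian is recovered on neutral directions).** Suppose $o_n=J_no_{n-1}$ for $-K<n\le K$, with $o_0=v$ and all $|o_n|\le c_0|v|$. Then
$$|(A_1-J_1)v|^2\le\frac{(1+\Gamma_1^2)\,c_0^2}{\alpha^2}\Big(\frac{2\beta}{\sqrt\lambda}+\frac1\lambda+\frac{\beta^2}K\Big)|v|^2 .$$

*Proof.* Let $m=\min(K,\lceil\ell\rceil)$, $\chi_n=(1-|n|/m)_+$ and $y_n=\chi_no_n$. Then $y_{-K}=0$, $y_0=v$ and $y_n-J_ny_{n-1}=(\chi_n-\chi_{n-1})o_n$. On either window the energy of $y$ is at most
$$c_0^2\big(m+\ell^2/m\big)|v|^2\le c_0^2\big(2\ell+1+\ell^2/K\big)|v|^2 .$$
This bounds both $V(v)$ and $E(\bar h)$. By Lemma 2.6(a) and (8),
$$\lambda\alpha^2|(A_1-J_1)v|^2\le E(h)=E(\bar h)+\|h-\bar h\|_E^2\le E(\bar h)+\Gamma_1^2V(v).\qquad∎$$

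### 5.2 Expanding directions

**Assumption 5.2 (Exponential dichotomy).** There are projections $\Pi_n$, $|n|\le K$, with $\Pi_nJ_n=J_n\Pi_{n-1}$, such that $J_n$ maps $\mathcal U_{n-1}=\operatorname{ran}\Pi_{n-1}$ bijectively onto $\mathcal U_n$. For $n\le m$ put
$$Y_{n,m}=\big(\Phi^J_{m,n}|_{\mathcal U_n}\big)^{-1}\Pi_m:\mathbb R^d\to\mathcal U_n .$$
For some $c_0\ge1$ and $0<\gamma<1$, both $\|Y_{n,m}\|$ and $\|\Phi^J_{m,n}(I-\Pi_n)\|$ are at most $c_0\gamma^{m-n}$.

Write $\Phi^u_n=\Phi^J_{n,0}|_{\mathcal U_0}:\mathcal U_0\to\mathcal U_n$, and $(\Phi^u_n)^{-*}$ for its inverse adjoint. On $\mathcal U_n$ define the Gramian
$$\Sigma_n=\sum_{m=n+1}^KY_{n,m}(B_m^*B_m)^{-1}Y_{n,m}^*,\qquad0\le n<K.$$
These operators are uniformly bounded. Since $Y_{n,n+1}J_{n+1}$ is the identity on $\mathcal U_n$, the first term alone gives $\Sigma_n\succeq(\beta L)^{-2}I$.

**Theorem 5.3 (Expanding directions are reflected).** Let Assumption 5.2 hold, and let $1\le\lambda\le\gamma^{-K}$. There is $C=C(\alpha,\beta,L,c_0,\gamma)$ such that, for $v\in\mathcal U_0$ and $1\le n\le K/2$,
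$$\big|\Pi_n\Phi^A_{n,0}v-\Sigma_n(\Phi^u_n)^{-*}\Sigma_0^{-1}v\big|\le C\,\Gamma_1\lambda^{-1/2}|v|,$$
$$|\Phi^A_{n,0}v|\le C\big(n\gamma^n+\Gamma_1\lambda^{-1/2}\big)|v| .$$

The simulator amplifies the same perturbation by at least $\gamma^{-n}/c_0$. Regulators with expensive control are classically known to reflect unstable poles [23]. The theorem shows that stability of truncated training imposes this behavior on the surrogate, although no perturbed state appears in the data.

*Proof.* *Step 1: A representation formula.* Let $y$ be a path with $y_0\in\mathcal U_0$, and put $f_m=y_m-J_my_{m-1}$. Solving forwards for $(I-\Pi_n)y_n$ and backwards for $\Pi_ny_n$ gives
$$y_n=\sum_{m=1}^n\Phi^J_{n,m}(I-\Pi_m)f_m-\sum_{m=n+1}^KY_{n,m}f_m+Y_{n,K}y_K.\tag{9}$$

*Step 2: Arrival is cheap.* Take $y_{-K}=0$ and $y_n=Y_{n,0}v$ for $-K<n\le0$. Only the first step has a nonzero residual, so
$$V(v)\le c_0^2\big((1-\gamma^2)^{-1}+\lambda\beta^2\gamma^{2K-2}\big)|v|^2\le C|v|^2 .$$

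*Step 3: A comparison path.* Let $\eta=\Sigma_0^{-1}v$ and $\pi_m=-Y_{0,m}^*\eta$. Then $|\pi_m|\le C\gamma^m|v|$ and $\pi_{m-1}=J_m^*\pi_m$. Define
$$w_0=v,\qquad w_m=J_mw_{m-1}+(B_m^*B_m)^{-1}\pi_m .$$
At $n=0$, (9) reads $v=\Sigma_0\eta+Y_{0,K}w_K$, so $\Pi_Kw_K=0$. Now use (9) for $n\ge1$, together with $Y_{0,m}=(\Phi_n^u)^{-1}Y_{n,m}$. This gives
$$|w_n|\le Cn\gamma^n|v|\quad(1\le n\le K),\qquad\Pi_nw_n=\Sigma_n(\Phi^u_n)^{-*}\eta\quad(1\le n<K).\tag{10}$$

*Step 4: The comparison path is nearly optimal.* If $z_0=0$, summation by parts gives
$$E(z,w)=\sum_{m=1}^K\langle z_m,w_m\rangle+\lambda\langle z_K,\pi_K\rangle.$$
By (10) and $\lambda\gamma^K\le1$, we get $|E(z,w)|\le C|v|\,\|z\|_E$. Taking $z=w-\bar h$ and using Lemma 2.6(a) yields $\|w-\bar h\|_E\le C|v|$. With (8) and Step 2,
$$\|h-w\|_E\le C\Gamma_1|v|.$$

*Step 5: Conclusion.* Apply (9) to $y=h-w$. Here $|f_m|\le\|y\|_E/(\alpha\sqrt\lambda)$ and $|y_K|\le\|y\|_E$, so
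$$|y_n|\le C\big(\lambda^{-1/2}+\gamma^{K-n}\big)\|y\|_E.$$
For $n\le K/2$ we have $\gamma^{K-n}\le\lambda^{-1/2}$. Both claims now follow from (10). ∎

### 5.3 Lower bounds

**Proposition 5.4 (The rates are sharp).** Let $d=1$, $B_n=1$, $J_n=J>0$ and $\lambda\ge1$. Consider the values that the Jacobian just after the first cut takes over all robustly stable interpolants. There is $c_J>0$ such that, for every $K$ and every $W\ge2$, this set has diameter at least
$$c_J\lambda^{-1/2}\quad(J>1),\qquad c_J\big(\lambda^{-1/4}+K^{-1/2}\big)\quad(J=1),\qquad c_J\quad(J<1).$$

*Proof.* Use the regulator's Jacobians outside the second window. In that window consider the paths $h=\bar h^2(1)+t\mathbf 1_{j=1}$, which satisfy $\|h-\bar h^2(1)\|_E^2\le t^2(1+\lambda+\lambda J^2)$. Choose any $t$ for which this bound is less than $4V_1(1)$.

After an arbitrarily small perturbation all entries of $h$ are nonzero, so $h$ is generated by $A_j=h_j/h_{j-1}$. By Proposition 2.4 and Theorem 3.5(b), this defines a robustly stable interpolant. The diameter is therefore at least
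$$4\sqrt{V_1(1)/(1+\lambda+\lambda J^2)}.$$

It remains to bound $V_1(1)$ from below. It is always at least $1$. If $y_0=0$ and $y_K=1$, then $1=\sum_jJ^{K-j}(y_j-Jy_{j-1})$. By Cauchy–Schwarz, $V_1(1)\ge\lambda(1-J^2)$ for $J<1$, and $V_1(1)\ge\lambda/K$ for $J=1$. For $J=1$ we also have
$$1=\sum_j(y_j+y_{j-1})(y_j-y_{j-1})\le E_1(y)/\sqrt\lambda,$$
so $V_1(1)\ge\sqrt\lambda$. ∎

## 6 Fourier Modes: The Exact Stable Spectrum

For a scalar field on a periodic grid with translation-invariant, time-independent coefficients, $Q$ splits over Fourier modes. We consider one mode. The state space is $\mathbb C\cong\mathbb R^2$, and $A_n$, $J_n$, $B_n$ are multiplication by $a$, $J$, $b$. In this section $\bar J$ denotes the complex conjugate. Put $\mu=\lambda|b|^2$ and
$$\Delta=\sqrt{\big(1+\mu-\mu|J|^2\big)^2+4\mu|J|^2},\qquad V_\infty=\tfrac12\big(1+\mu-\mu|J|^2+\Delta\big),$$
$$c=V_\infty+\mu|J|^2,\qquad p=\mu J/c .$$

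**Theorem 6.1 (The stability disc).** Let
$$\mathcal D=\big\{a\in\mathbb C:\ c\,|a-p|^2\le4V_\infty(1-|a|^2)\big\}.$$

(a) If $a$ is interior to $\mathcal D$, then for all large $K$ the interpolant is robustly stable for every $W\ge2$. If $a\notin\mathcal D$, then for all large $K$ it is robustly stable for no $W\ge2$.

(b) $\mathcal D$ is a closed disc inside the open unit disc. Its center is $\mu J/(c+4V_\infty)$ and its radius is $2\sqrt{V_\infty(\Delta+4V_\infty)}/(c+4V_\infty)$.

(c) As $\mu\to\infty$, the disc behaves as follows.

| True multiplier | Behavior of $\mathcal D$ |
|---|---|
| $\lvert J\rvert<1$ | converges to the hyperbolic disc $\lvert a-J\rvert\le\frac2{\sqrt5}\lvert1-\bar Ja\rvert$ |
| $\lvert J\rvert=1$ | center $J(1-5\mu^{-1/2})+O(\mu^{-1})$, radius $\sim\sqrt{24}\,\mu^{-1/2}$ |
| $\lvert J\rvert>1$ | center $1/\bar J+O(\mu^{-1})$, radius $\sim2\lvert J\rvert^{-1}\mu^{-1/2}$ |

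*Proof.* *Part (a).* The numbers $c$ and $c|p|^2$ are the roots of $t^2-(1+\mu+\mu|J|^2)t+\mu^2|J|^2$, and $c(1-|p|^2)=\Delta>0$. So $|p|<1$. With $\nu=c-1-\mu$, expanding the squares gives
$$E_r(y)=c\sum_{j=1}^K|y_j-py_{j-1}|^2+\nu\big(|y_0|^2-|y_K|^2\big).\tag{11}$$
By Cauchy–Schwarz, the arrival cost $V^{(K)}:=V_r(1)$ is
$$V^{(K)}=\frac{\Delta}{1-|p|^{2K}}-\nu\ \longrightarrow\ \Delta-\nu=V_\infty\qquad(K\to\infty).$$

Next, $\bar G_r\to0$ by Lemma 2.6(c). From (11) and the competitor $y_j=p^j$,
$$\nu\big(1-|\bar G_r|^2\big)\le E_r(\bar h^r(1))\le\nu\big(1-|p|^{2K}\big),$$
so $E_r(\bar h^r(1))\to\nu$. The surrogate path is $h_j=a^j$. Hence, for $|a|<1$,
$$d_K:=\|D_r1\|_E^2=E_r(h)-E_r(\bar h)\longrightarrow\frac{c\,|a-p|^2}{1-|a|^2}.$$
For $|a|\ge1$ we have $E_r(h)\ge K$, so $d_K\to\infty$.

If $a\notin\mathcal D$, then $d_K>4V^{(K)}$ for large $K$, which violates Theorem 3.3(b). If $a$ is interior to $\mathcal D$, then $|a|<1$ and the sum (7) is at least
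$$\Big[V^{(K)}\big(1-|a|^K-|\bar G_r|-|a|^K|\bar G_r|\big)-\tfrac14d_K\Big]\sum_r|u_r|^2 .$$
The bracket does not depend on $r$ or $W$, and it has a positive limit.

*Part (b).* Complete the square, using $cp=\mu J$ and $c(1-|p|^2)=\Delta$. No point with $|a|\ge1$ lies in $\mathcal D$, because $|p|<1$.

*Part (c).* If $|J|<1$, then $V_\infty/\mu\to1-|J|^2$, $c/\mu\to1$ and $p\to J$. The limiting inequality is $|a-J|^2\le4(1-|J|^2)(1-|a|^2)$. It takes the stated form because
$$|1-\bar Ja|^2=|a-J|^2+(1-|J|^2)(1-|a|^2).$$

If $|J|=1$, then $\Delta=2\sqrt\mu+O(1)$, $V_\infty=\sqrt\mu+O(1)$ and $c+4V_\infty=\mu+5\sqrt\mu+O(1)$.

If $|J|>1$, then $\Delta\sim\mu(|J|^2-1)$, $V_\infty\to|J|^2/(|J|^2-1)$ and $c+4V_\infty=\mu|J|^2+O(1)$.

In the last two cases, substitute in (b). ∎

**Remark 6.2 (Long windows do not remove the effect).** Every cut discards Jacobian chains of length one, however large $K$ is. The coupling $N$ therefore does not vanish geometrically in $K$, contrary to what the bias estimate in [1, Section 7] suggests. It is a boundary effect of the kind quantified in [10].

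## 7 Reservoir Surrogates: Interpretation and Scope

**Gas fronts.** Etienam et al. associate a per-step amplification of about $1.15$ with the gas front, and attribute their surrogate's success to its bringing this factor below one. For a mode with $J=1.15$ and $\mu=10^3$, the disc $\mathcal D$ has center approximately $0.856$ and radius approximately $0.056$. As $\mu\to\infty$ it shrinks to $1/1.15\approx0.870$.

This gives a possible mechanism for such a reduction, and it also shows the cost. A surrogate selected in this way damps perturbations that the reservoir amplifies, which matters for uncertainty quantification. These numbers illustrate the long-window limit and are not predictions for the 30-step Norne experiment.

**Scope.** All results are linearized at an exact, overparameterized interpolant where the residual is smooth. We do not prove that training converges to such a point, or that the endpoint of a given Adam run satisfies Definition 3.2. The inequalities control perturbations present at a cut, and the Jacobians in the first window are unconstrained. The constants depend on the mesh through those of Assumptions 2.1 and 5.2 and Theorem 5.1.

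## 8 Conclusion

**Selection (Section 3).** The PINO loss does not distinguish between interpolants, but truncated training does. The residual determines a regulator, and stability across the cuts keeps the surrogate close to it.

**Rollouts (Section 4).** For nonexpansive simulators or long windows, bounded rollout sensitivity follows from robust stability of training.

**Jacobians (Sections 5 and 6).** With long windows and a large physics weight, stable training recovers the true Jacobian on neutral directions and reflects it on expanding ones. On contracting modes it leaves a hyperbolic disc of fixed radius.

Three questions remain open: (a) whether the nonlinear flow drifts into the stable set; (b) how the cut inequality changes under approximate interpolation; and (c) whether the polynomial loss in Proposition 3.4 can be reduced.
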